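# A Flow-Free Proof of Strong Locality for Flow-Based Cut Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow-based cut improvement searches for a low-conductance set near a seed set $R$ by solving minimum cut problems. The main theorem on the SimpleLocal method of Veldt, Gleich and Mahoney says that a black-box solver can solve each such problem exactly while exploring volume at most $\operatorname{vol}(R)(1+2/\varepsilon)+\partial R$, where $\varepsilon$ is a locality parameter. Existing proofs follow a sequence of nested flows, even for the later version of the method that computes only cuts. We prove the guarantee for that version with one chain of submodular inequalities and no flows. Two short observations extend the proof to the original procedure, so the theorem is obtained as first stated. We also derive the cut quality guarantee directly from the stopping test, which shortens its proof and avoids an incorrect step.

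## 1. Introduction and Related Work

A graph algorithm is strongly-local when the part of the graph it reads is bounded in terms of its seed set, however large the graph may be. Orecchia and Zhu (2014) gave the first flow-based cut improvement method of this kind that can reach outside the seed set. Veldt, Gleich and Mahoney (2016), cited below as VGM, then showed that any maximum flow solver will do. Their main result (Theorems 2 and 3 there) is that solving on a growing subgraph yields an exact maximum flow and minimum cut of the whole augmented graph, while the explored subgraph satisfies

$$\operatorname{vol}(G_{\exp})\le \operatorname{vol}(R)\left(1+\tfrac{2}{\varepsilon}\right)+\partial R .$$

**Expansion by flows.** The procedure of VGM, 3StageFlow, expands around a vertex when its arc to the sink becomes saturated. This rule and the resulting bound on the saturated set come from Orecchia and Zhu. The proof accumulates a flow over successive residual networks, locates the source set by a lemma on the history of the run, and estimates the unexpanded frontier separately. The survey of Fountoulakis et al. (2023, Section 8) also argues through saturation.

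**Expansion by cuts.** Veldt, Klymko and Gleich (2019) simplified the procedure by expanding around the source side of a minimum cut. Their proof of exactness is very short, and we use it. Their proof of locality is longer than that of VGM. It builds, by duality and induction, a sequence of maximum flows that the algorithm never computes, and then applies the saturation argument. Huang, Gleich and Veldt (2024, Appendix A.2) use the same device for densest subhypergraphs.

**Summary of Contributions.** We replace these auxiliary flows by the single chain (4). The result is a proof of exactness and locality for minimum cuts that uses no residual network, augmenting path, saturation or duality. Its only tool is that joining a set to a minimizer of a submodular function cannot increase its value. This uncrossing step is classical, and is familiar from parametric minimization (Topkis, 1978). We know of no earlier use of it to bound the explored region.

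We state every theorem for both expansion rules. The original rule is defined by saturation, so its analysis cannot be flow-free. For that rule we keep two one-sentence observations of VGM, and the gain is smaller: the argument is shorter, and a handshake count replaces the frontier estimate. No result of the clustering papers above is assumed.

## 2. Preliminaries and Notation

Throughout, $G=(V,E)$ is a finite, undirected, unweighted graph without isolated vertices. For $T\subseteq V$ we write $\bar T=V\setminus T$, $\operatorname{vol}(T)$ for the sum of the degrees $d_v$ over $T$, and $\partial T$ for the number of edges leaving $T$. The conductance of $T$ is $\phi(T)=\partial T/\min\{\operatorname{vol}(T),\operatorname{vol}(\bar T)\}$.

A set function $c$ is *submodular* if $c(T\cup S)+c(T\cap S)\le c(T)+c(S)$ for all $S$ and $T$. The cut function of a single edge or arc has this property by inspection. By summation, so does the cut function of any network. If $S$ minimizes a submodular function $c$, then $c(S)\le c(T\cap S)$, and therefore

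$$c(T)\ge c(T\cup S)\quad\text{for every }T. \tag{1}$$

Statements that mention a flow also use the following standard facts (Ford and Fulkerson, 1962).

- The maximum flow value equals the minimum cut capacity.
- Adding to a flow a maximum flow of its residual network gives a maximum flow.
- In the residual network of a maximum flow, the vertices reachable from the source exclude the sink and form a minimum cut.

As usual, a flow uses no arc leaving the sink.

## 3. The Augmented Graph

Fix a nonempty seed set $R$ with $\operatorname{vol}(R)\le\operatorname{vol}(\bar R)$, and parameters $\alpha>0$ and $\delta\ge0$. Put $f=\operatorname{vol}(R)/\operatorname{vol}(\bar R)$ and $\varepsilon=f+\delta$. The *augmented graph* $G'$ (Andersen and Lang, 2008; Orecchia and Zhu, 2014) consists of:

1. the edges of $G$, each with capacity $1$;
2. an arc from a source $s$ to each $v\in R$, with capacity $\alpha d_v$;
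3. an arc from each $v\in\bar R$ to a sink $t$, with capacity $\alpha\varepsilon d_v$.

We identify $T\subseteq V$ with the cut whose source side is $T\cup\{s\}$. Its capacity is

$$c(T)=\partial T+\alpha\operatorname{vol}(R\setminus T)+\alpha\varepsilon\operatorname{vol}(T\setminus R). \tag{2}$$

For $R\subseteq A\subseteq V$, the *local graph* $L_A$ is $G'$ without the edges of $G$ that have no end in $A$. A vertex that is neither in $A$ nor adjacent to it keeps only its sink arc. It carries no flow and lies in no minimum cut, so it need not be stored.

The cut function $c_A$ of $L_A$ is given by (2), with only the retained edges counted in $\partial T$. Hence $c_A$ is pointwise nondecreasing in $A$, and

$$c_A(T)\le c(T),\quad\text{with equality if }T\subseteq A. \tag{3}$$

## 4. Analysis of SimpleLocal

### 4.1 The Local Procedure

> **Algorithm 1.** Start with $A=R$, $X=\emptyset$ and the zero flow $F$. Perform the following round, and repeat it until it ends with $X=\emptyset$.
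>
> **Stage 1. Expansion.** Set $A\leftarrow A\cup X$.
>
> **Stage 2. Local solve.**
> - *Cut rule:* let $S$ be any minimum cut of $L_A$.
> - *Flow rule:* add to $F$ any maximum flow of its residual network in $L_A$. Let $S$ be the set of vertices of $V$ still reachable from $s$.
>
> **Stage 3. Update.**
> - *Cut rule:* set $X\leftarrow S\setminus A$.
> - *Flow rule:* set $X\leftarrow\{v\in V\setminus A: F\text{ saturates }(v,t)\}$.

The flow rule is 3StageFlow, and the cut rule is the procedure of Veldt, Klymko and Gleich. If a flow is wanted under the cut rule, take $F$ to be any maximum flow of the last local graph.

### 4.2 Convergence

**Theorem 1.** *Under either rule, Algorithm 1 stops. At that point $S$ is a minimum cut and $F$ is a maximum flow of $G'$.*

*Proof.* Each round after the first enlarges $A$, so the algorithm stops. Both rules give $S\setminus A\subseteq X$. For the flow rule this holds because an unsaturated sink arc at a vertex of $S$ would make $t$ reachable. Thus $S\subseteq A$ in the last round, and (3) gives

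$$c(S)=c_A(S)\le c_A(T)\le c(T)\quad\text{for every }T.$$

Finally, $F$ is a flow in $G'$ of value $c_A(S)=c(S)$, so it is maximum. ∎

### 4.3 Strong Locality and Runtime

The *explored subgraph* $G_{\exp}$ is formed by the edges of $G$ that meet the final set $A$. As in VGM, its volume is measured with its own degrees, so it equals twice the number of these edges.

Comparison with the empty cut shows that each local minimum cut is small. Under the cut rule, the difficulty is to bound their union without paying for the number of rounds.

**Theorem 2.** *Under either rule, $\operatorname{vol}(A\setminus R)\le\operatorname{vol}(R)/\varepsilon$ and*

$$\operatorname{vol}(G_{\exp})\le \operatorname{vol}(R)\left(1+\tfrac{2}{\varepsilon}\right)+\partial R .$$

*Proof.* Under the cut rule, let $c_1\le\dots\le c_k$ be the local cut functions of the successive rounds, and let $S_1,\dots,S_k$ be the chosen minimizers. Then $A=R\cup S_1\cup\dots\cup S_k$. By (1), we have $c_{i+1}(T)\ge c_i(T)\ge c_i(T\cup S_i)$ for every $T$. Reading the rounds backwards gives

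$$
\begin{aligned}
\alpha\operatorname{vol}(R)=c_k(\emptyset)&\ge c_k(S_k)\ge c_{k-1}(S_k\cup S_{k-1})\ge\cdots\\
&\ge c_1(S_k\cup\dots\cup S_1)\ge\alpha\varepsilon\operatorname{vol}(A\setminus R),
\end{aligned}
\tag{4}
$$

where the last step counts only the sink arcs.

Under the flow rule, the flow on a sink arc never decreases. So $F$ saturates the sink arcs of $A\setminus R$, and $\alpha\operatorname{vol}(R)\ge\operatorname{value}(F)\ge\alpha\varepsilon\operatorname{vol}(A\setminus R)$.

In both cases, exactly $(\operatorname{vol}(R)+\partial R)/2$ edges meet $R$, and at most $\operatorname{vol}(R)/\varepsilon$ edges meet $A\setminus R$. Doubling the sum gives the bound. ∎

This completes the proof of the main result. It follows that the solver is called at most $1+\operatorname{vol}(R)/\varepsilon$ times, on networks of size $O(\operatorname{vol}(R)(1+1/\varepsilon))$. For bounded $\varepsilon$, a solver taking time $O(nm)$ on $n$ vertices and $m$ arcs (Orlin, 2013) gives the total time $O(\operatorname{vol}(R)^3/\varepsilon^3)$ stated by VGM.

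### 4.4 The Outer Loop

> **Algorithm 2 (SimpleLocal).** Start with $S^*=R$ and repeat:
> 1. Set $\alpha\leftarrow\phi(S^*)$. If $\alpha=0$, return $S^*$.
> 2. Find a minimum cut $S$ of $G'$ by Algorithm 1.
> 3. If $c(S)<\alpha\operatorname{vol}(R)$, set $S^*\leftarrow S$. Otherwise return $S^*$.

Define

$$\mu(T)=\operatorname{vol}(T\cap R)-f\operatorname{vol}(T\setminus R),\qquad \Omega(T)=\mu(T)-\delta\operatorname{vol}(T\setminus R).$$

Here $\mu$ is the denominator of the quotient score of Andersen and Lang (2008). Equation (2) becomes

$$c(T)-\alpha\operatorname{vol}(R)=\partial T-\alpha\,\Omega(T). \tag{5}$$

The function $\mu$ is additive, vanishes on $V$, and satisfies $|\mu(T)|\le\operatorname{vol}(T)$ because $f\le 1$. Any set $S$ accepted in step 3 therefore satisfies

$$0\le\partial S<\alpha\mu(S)=-\alpha\mu(\bar S)\le\alpha\min\{\operatorname{vol}(S),\operatorname{vol}(\bar S)\}.$$

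So $\phi(S^*)$ strictly decreases, and Algorithm 2 stops.

**Remark.** Suppose the cut rule keeps $A$ from one call of Algorithm 1 to the next. The proof of Theorem 1 is unaffected. The function $c_A/\alpha$ can only increase when $A$ grows or $\alpha$ falls. Hence (4), applied to these normalized functions, runs through all rounds of all calls. Theorem 2 then bounds the volume explored by the entire run.

### 4.5 Cut Quality

The following is Theorem 4 of VGM. We read it from the stopping test, in the manner of the flow certificate of Orecchia and Zhu (2014).

**Theorem 3.** *Let $S^*$ be the output of Algorithm 2, and let $C\subseteq V$ be nonempty.*

1. *If $C\subseteq R$, then $\phi(S^*)\le\phi(C)$.*
2. *If $\gamma>\delta$ and $\dfrac{\operatorname{vol}(R\cap C)}{\operatorname{vol}(C)}\ge\dfrac{\operatorname{vol}(R)}{\operatorname{vol}(V)}+\gamma\dfrac{\operatorname{vol}(\bar R)}{\operatorname{vol}(V)}$, then $\phi(S^*)\le\dfrac{\phi(C)}{\gamma-\delta}$.*

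*Proof.* By (5) and the stopping test, $\partial C\ge\phi(S^*)\,\Omega(C)$. This also holds trivially if $\phi(S^*)=0$. Hence

$$\phi(C)\ge\frac{\partial C}{\operatorname{vol}(C)}\ge\phi(S^*)\,\frac{\Omega(C)}{\operatorname{vol}(C)}.$$

In case 1, $\Omega(C)=\operatorname{vol}(C)$. In case 2, the right side of the hypothesis equals $(f+\gamma)/(1+f)$. So

$$\mu(C)=(1+f)\operatorname{vol}(R\cap C)-f\operatorname{vol}(C)\ge\gamma\operatorname{vol}(C),$$

and $\Omega(C)\ge(\gamma-\delta)\operatorname{vol}(C)$. ∎

## 5. An Example

VGM derive the cut quality guarantee from the assertion that $S^*$ minimizes $\partial T/\Omega(T)$ over the sets with $\Omega(T)>0$. By (5), this is true if step 1 sets $\alpha\leftarrow\partial S^*/\Omega(S^*)$, as later versions of the method do. It can fail for the printed update $\alpha\leftarrow\phi(S^*)$.

Take the path on $1,\dots,16$, with $R=\{1,2,3,13,14,16\}$ and $\delta=\frac12$. Then $\varepsilon=1$ and $\phi(R)=\frac25$. Both $\partial$ and $\Omega$ add over the maximal intervals of a set, and the intervals are as follows.

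| Interval | $\partial$ | Largest $\Omega$ |
|---|---|---|
| proper prefix | $1$ | $5$, only at $\{1,2,3\}$ |
| proper suffix | $1$ | $3$, only at $\{13,\dots,16\}$ |
| interior | $2$ | $4$ |
| $V$ | $0$ | $-10$ |

At $\alpha=\frac25$ the unique minimum cut is $\{1,2,3\}\cup\{13,\dots,16\}$, which has conductance $\frac16$. Every set satisfies $\partial T\ge\Omega(T)/5$, so the next call finds no improvement. The returned set has $\partial/\Omega=\frac14$, whereas $\{1,2,3\}$ achieves $\frac15$. Theorem 3 shows that the guarantee holds nonetheless.

## 6. Conclusions and Discussion

Under the cut rule, both halves of the main theorem come from the fact that the local cut functions are increasing submodular lower bounds on $c$. A minimizer at which the lower bound is tight is globally optimal. The union of all the minimizers costs no more in the first local graph than the optimum does in the last.

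Neither step requires the objective to come from a flow network. Exactness of the cut and the bound $\operatorname{vol}(A\setminus R)\le\operatorname{vol}(R)/\varepsilon$ therefore hold, with the same proof, for hypergraphs whose hyperedges carry arbitrary nonnegative submodular penalties vanishing on the empty set. The locality theorem of Veldt, Benson and Kleinberg (2020, Theorem 4.2) is stated for cardinality-based penalties.
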